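# Statistical Limits of Laplacian Regularization and Other Order-Preserving Methods in Semi-Supervised Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lafferty and Wasserman (2007) expanded the risk of a kernel smoother with a graph Laplacian penalty and concluded that the penalty does not improve the rate of convergence. We extend this conclusion to every method that obeys the comparison principle, linear or not, on any graph and with any amount of unlabeled data. We also determine how much can be gained by tuning such a method on the labels. For smoothness $s\ge2$, intrinsic dimension $d$ and a tuning family of pseudo-dimension $k$, the best achievable risk is of exact order
$$n^{-4/(4+d)}k^{-2(s-2)/(4+d)}+n^{-2s/(2s+d)}.$$
A matching pair of bounds covers methods that obey the principle only approximately. For the original estimator we compute the exact leading term of the risk. It shows that in dimension four and higher, unlabeled data can make the rate slower.

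## 1 Introduction

Consider a sample $X_1,\dots,X_N$ in $\mathbb R^D$ in which only the first $n$ points carry responses $Y_i$. Graph methods estimate the regression function $m$ by joining nearby points and penalizing differences along edges. Lafferty and Wasserman (2007, Theorem 2) analyzed one such method, a kernel smoother with a quadratic penalty, for fixed tuning. They found that it keeps the rate $n^{-4/(4+D)}$ of ordinary kernel regression.

Their result leaves several ways out. One could change the graph, use a nonquadratic penalty, let the penalty vary with $N$, or learn the graph from the labels. For each fixed graph and penalty, however, most of the resulting methods have the following property.

> **Comparison Principle (CP):** If every label is raised by an amount between $0$ and $c$, then every prediction rises by an amount between $0$ and $c$.

We show that this property alone limits the rate.

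Later work on Laplacian regularization has given upper bounds on its error (García Trillos and Murray, 2020; Green et al., 2021a) and described its degeneracy when labels are scarce (Nadler et al., 2009; Calder et al., 2023). Green et al. (2021b) observe that it does not exploit higher derivatives, and show that regression on Laplacian eigenvectors does. Saturation of this kind is known for linear procedures, including positive linear operators (Korovkin, 1960) and kernel ridge regression (Li et al., 2023). The accuracy barrier for monotone difference schemes (Godunov, 1959; Harten et al., 1976) is a deterministic analogue, and suggested our approach. We know of no earlier statistical lower bound that covers nonlinear graph methods as a class, or that measures the value of choosing the graph with the labels.

We prove three results, in increasing order of generality.

1. For the estimator of Lafferty and Wasserman we find the exact bias and variance, allowing $N/n\to\infty$. The variance differs from their formula. With a fixed penalty, the optimized risk grows with $N/n$, logarithmically when $D=4$ and polynomially when $D\ge5$.

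2. At a single point, every order-preserving method obeys a finite sample lower bound. A supervised Epanechnikov smoother attains it with equality.

3. Our main result, Theorem 3, gives the minimax risk of methods that satisfy CP exactly or approximately and are tuned on the labels. The bounds match up to constants and do not depend on $N$.

## 2 Preliminaries

The $X_i$ are independent with law $P$, and $N\ge n\ge2$. We observe $Y_i=m(X_i)+\epsilon_i$ for $i\le n$. The errors are independent $N(0,\sigma^2)$ variables, independent of the $X_i$. We write $\Phi$ for the standard normal distribution function and $\|\cdot\|_P$ for the $L^2(P)$ norm. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on sample sizes or tuning.

A *rule* $T$ maps a label vector $y\in\mathbb R^n$ to a function $T(y)$ on $\mathbb R^D$. It may depend in any measurable way on $X_1,\dots,X_N$, and even on $P$. It is *order-preserving* if $y\le y'$ implies $T(y)\le T(y')$. It has *slack* $\eta$ if
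$$0\le y_i'-y_i\le c\ \text{ for all } i\quad\Longrightarrow\quad -\eta c\le T(y')-T(y)\le(1+\eta)c. \tag{1}$$
Thus CP means slack zero. A linear smoother whose weights sum to one has slack $\eta$ when its negative weights have total size at most $\eta$.

A graph method predicts at $x$ by adding the vertex $X_0=x$ and returning the fitted value $f_0$. The estimator of Lafferty and Wasserman minimizes
$$\sum_{i=0}^N\sum_{j=1}^nK_H(X_i-X_j)(y_j-f_i)^2+\gamma\sum_{i,j=0}^NK_H(X_i-X_j)(f_i-f_j)^2, \tag{2}$$
where $K_H(u)=|H|^{-1/2}K(H^{-1/2}u)$, $K\ge0$ and $\gamma\ge0$. Values that (2) leaves undetermined are set to zero.

The following standard lattice argument (Topkis, 1978) shows how widely CP holds.

**Lemma 1.** *Let*
$$E(f;y)=\sum_{i,j}\chi_{ij}(f_i-y_j)+\sum_{i,j}\phi_{ij}(f_i-f_j)+\sum_i\psi_i(f_i),$$
*where all terms are convex with values in $(-\infty,\infty]$. Suppose that for every $y$ the minimum is finite and is attained on a nonempty compact set. Then there is a largest minimizer, and it satisfies CP.*

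*Proof.* Let $y'\le y+c$ with $c\ge0$, and let $f,f'$ be minimizers for $y,y'$. Put $t_i=(f_i'-f_i-c)_+$. A convex function satisfies $\phi(a+t)+\phi(b-t)\le\phi(a)+\phi(b)$ whenever $t$ lies between $0$ and $b-a$. This applies to the first and third sums with $t=t_i$, and to the second with $t=t_i-t_j$. Hence
$$E(f+t;y)+E(f'-t;y')\le E(f;y)+E(f';y'),$$
so $f+t$ is a minimizer for $y$. Taking $y'=y$ and $c=0$ shows that minimizers are closed under coordinatewise maxima, so a largest one exists. If $f$ is the largest, then $t=0$, that is, $f'\le f+c$. This gives both inequalities in CP. $\square$

The lemma covers (2), harmonic interpolation (Zhu et al., 2003), $p$-Laplacian regularization (El Alaoui et al., 2016) and graph total variation (Padilla et al., 2020). Edge weights and convex losses are arbitrary. CP also passes to pointwise limits, such as Lipschitz learning (Kyng et al., 2015).

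Rates in Sections 4 and 5 are stated under the following assumption.

> **Manifold Assumption (M):** The support $\mathcal M$ of $P$ is a finite union of images of $[0,1]^d$ under smooth embeddings, called charts. The density of $P$ with respect to $d$-dimensional surface measure is bounded above and below.

This includes the unit cube, with $d=D$, and compact smooth submanifolds with or without boundary. It implies $P(B(z,r))\lesssim r^d$ for all balls, and the reverse bound when $z\in\mathcal M$ and $r\le1$.

## 3 The Exact Risk of Laplacian Regularization

In this section $P$ has a density $p$ that is positive and continuously differentiable near $x$. The function $m$ is bounded, and twice continuously differentiable near $x$. The kernel $K$ is a radial Lipschitz probability density supported in the unit ball, with $\int uu^TK(u)\,du=\mu_2I$ and Fourier transform $\widehat K$. Let $H=h^2H_0$ for a fixed positive definite $H_0$. Define
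$$\lambda=\frac{2\gamma N}{n},\qquad \Delta_{p,H}m=\frac12\operatorname{tr}(H\nabla^2m)+\frac{\nabla p^TH\nabla m}{p},$$
$$V(\lambda)=\frac1{(2\pi)^D}\int\left(\frac{\widehat K(\xi)}{1+\lambda(1-\widehat K(\xi))}\right)^2d\xi .$$

**Theorem 1.** *Let $h,\gamma,N$ depend on $n$, and put $J=\lceil(1+\lambda)\log^2n\rceil$. Suppose that $nh^{D+3}\ge1$ and $J^{D+8}h^2\to0$. Given the $X_i$, the estimator (2) at $x$ has*
$$\text{bias}=(1+\lambda)\big(\mu_2\Delta_{p,H}m(x)+o_P(h^2)\big),\qquad \text{variance}=\frac{\sigma^2V(\lambda)(1+o_P(1))}{np(x)|H|^{1/2}}. \tag{3}$$

*Proof.* After a linear change of variables, $H_0=I$. Write $K_h$ for $K_H$, and set
$$\nu_n=\frac1n\sum_{j=1}^n\delta_{X_j},\qquad \nu_N=\frac1N\sum_{j=0}^N\delta_{X_j},\qquad S=K_h*(\nu_n+\lambda\nu_N).$$
The normal equations are $f=Qf+GY$, where
$$Qf(z)=\frac{\lambda}{S(z)}\int K_h(z-u)f(u)\,d\nu_N(u),\qquad GY(z)=\frac{\sum_{j\le n}K_h(z-X_j)Y_j}{nS(z)}.$$

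With probability tending to one, the following hold for $\nu\in\{\nu_n,\nu_N\}$, uniformly over $z,v\in B(x,Jh)$ and $1\le t\le J$:
$$K_h*\nu(z)=p(x)+O(Jh), \tag{4}$$
$$\int K_h(z-u)K_h^{*t}(u-v)\,d\nu(u)=p(x)K_h^{*(t+1)}(z-v)+O(Jh^{1-D}), \tag{5}$$
$$\int K_h(z-u)(m(u)-m(z))\,d\nu(u)=p(x)\mu_2\Delta_{p,H}m(x)+o(h^2). \tag{6}$$
Indeed, Taylor expansion gives these statements for the expectations. Bernstein's inequality on a net of polynomial size bounds the fluctuations by constants times $\varepsilon$, $\varepsilon h^{-D}$ and $\varepsilon h$ respectively, where $\varepsilon=\sqrt{\log n/(nh^D)}=o(h)$. The contribution of $X_0$ is smaller still.

The operator $Q$ is nonnegative, with row sums at most one. By (4), its row sums in $B(x,Jh)$ are $1-(1+o(1))/(1+\lambda)$. Each application moves a distance at most $h$. Therefore
$$\sum_{t<J}Q^t1(x)=(1+\lambda)(1+o(1)),\qquad Q^J1(x)\le e^{-(\log^2n)/2}.$$
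Every fitted value is an average of labels or is zero. So in the identity $f=\sum_{t<J}Q^tGY+Q^Jf$, the last term is negligible for both bias and variance.

For the bias, let $\bar f$ be the conditional mean of $f$. Then $\bar f-m=Q(\bar f-m)+r$, where $r=Qm+Gm-m$. By (4) and (6), $r=\mu_2\Delta_{p,H}m(x)+o(h^2)$ throughout $B(x,Jh)$. Iterating $J$ times gives the first claim.

For the variance, let $\rho=\lambda/(1+\lambda)$ and
$$g_t(z)=(1-\rho)\rho^tK_h^{*(t+1)}(z-v)/p(x).$$
By (4) and (5), both $K_h(\cdot-v)/S-g_0$ and $Qg_t-g_{t+1}$ are $O(Jh^{1-D})$ on $B(x,Jh)$. Telescoping, the weight of $Y_i$ in $\sum_{t<J}Q^tGY(x)$ is
$$\frac{L_h(x-X_i)}{np(x)}+O\!\left(\frac{J^3h^{1-D}}n\right),\qquad L=\sum_{t<J}(1-\rho)\rho^tK^{*(t+1)}.$$
Only the $O_P(nJ^Dh^D)$ labels in $B(x,Jh)$ contribute. The squared error terms therefore sum to $O_P(J^{D+6}h^2/(nh^D))$.

By Plancherel's identity, $V(\lambda)$ is the squared $L^2$ norm of the untruncated series defining $L$. Hence $V(\lambda)\gtrsim J^{-2}$ and $\int L^2=V(\lambda)(1+o(1))$. In particular the error terms are negligible. Finally, $\sum_{i\le n}L_h(x-X_i)^2$ has mean $(1+o(1))np(x)h^{-D}V(\lambda)$ and relative variance $O(J^2/(nh^D))=o(1)$. This proves the second claim. $\square$

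With $\mu=n/N$, Lafferty and Wasserman give the factor $(\mu+\gamma)/\mu$ for the bias and its reciprocal for the variance. The first agrees with (3), apart from counting each edge twice. The second should be replaced by $V(\lambda)/V(0)$.

This change affects the rate. Suppose that $\Delta_{p,H_0}m(x)\neq0$. Minimizing the leading terms of (3) over $h$ gives the optimal risk of the unpenalized smoother multiplied by $\Gamma(\lambda)^{4/(4+D)}$, where
$$\Gamma(\lambda)=(1+\lambda)^{D/2}\frac{V(\lambda)}{V(0)}\asymp\begin{cases}1,&D\le3,\\ \log(2+\lambda),&D=4,\\ (1+\lambda)^{(D-4)/2},&D\ge5.\end{cases}$$
These orders follow from $1-\widehat K(\xi)\asymp\min(|\xi|^2,1)$. The minimizing $h$ meets the conditions of Theorem 1 whenever $\lambda\le n^a$, for a small $a=a(D)>0$. In this range, with $\gamma>0$ fixed and $D\ge5$, unlabeled data inflate the optimized risk by a factor of order $(N/n)^{2(D-4)/(4+D)}$.

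## 4 Order-Preserving Methods at a Point

We now drop linearity, the graph and the asymptotics. Fix $x$, a tolerance $\delta>0$ and a function $q\ge0$ with $q(x)=0$. Put
$$\kappa=(\delta-q)_+,\qquad \tau^2=\sigma^{-2}\sum_{i\le n}\kappa(X_i)^2.$$
When $q$ is a positive definite quadratic, $\kappa$ is an Epanechnikov kernel. Probabilities in the next theorem are conditional on the $X_i$.

**Theorem 2.** *Let $m_0$ be any function, and let $m_\pm=m_0\pm(\delta-q)$. If $\widehat m=T(Y)$ for an order-preserving rule $T$, then*
$$\mathbb P_{m_+}\big(\widehat m(x)\le m_+(x)-\delta\big)+\mathbb P_{m_-}\big(\widehat m(x)\ge m_-(x)+\delta\big)\ge2\Phi(-\tau).$$
*If $m_0=0$ and $\tau>0$, equality holds for the smoother $\sum_i\kappa(X_i)Y_i/\sum_i\kappa(X_i)$.*

*Proof.* Both thresholds equal $m_0(x)$. We have $m_+\le m_0+\kappa$ and $m_-\ge m_0-\kappa$. By order preservation, the left side is at least
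$$\mathbb P_{m_0+\kappa}\big(\widehat m(x)\le m_0(x)\big)+\mathbb P_{m_0-\kappa}\big(\widehat m(x)\ge m_0(x)\big).$$
The Neyman–Pearson lemma bounds this below by $2\Phi(-\tau)$. If $m_0=0$, then under $m_\pm$ the sum $\sum_i\kappa(X_i)Y_i$ is normal with mean $\pm\sigma^2\tau^2$ and standard deviation $\sigma^2\tau$. This gives equality. $\square$

The truncated function $\kappa$ is familiar from minimax linear estimation (Sacks and Ylvisaker, 1978; Donoho, 1994). There it must belong to the function class. Here it need not, because order preservation transfers its difficulty to the untruncated functions $m_\pm$, which may be polynomials.

Under M, take $q$ proportional to $|\cdot-x|^2$ and $\delta=n^{-2/(4+d)}$. Then $\mathbb E\tau^2\lesssim1$, so the mean squared error at $x$ is $\gtrsim n^{-4/(4+d)}$ for one of $m_\pm$. If the rules also commute with adding constants, it follows that on any line $\{m+t|\cdot-x|^2:t\in\mathbb R\}$, at most one function is estimated at $x$ with risk $o(n^{-4/(4+d)})$.

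## 5 Tuned Methods and Their Minimax Rates

Cross-validation and graph learning can destroy order preservation, so Theorem 2 does not apply to them. We model such a procedure as a family of rules $\{T_\theta\}$ together with a choice $\widehat\theta$ based on all the data.

The family has *tuning dimension* at most $k$ if, for every design and every fixed $y$, the class of functions $\{T_\theta(y)\}_\theta$ has pseudo-dimension at most $k$. This means that there are no $k+1$ points $x_j$ and thresholds $t_j$ for which the vector $(1\{T_\theta(y)(x_j)>t_j\})_j$ takes all $2^{k+1}$ values as $\theta$ varies. Any family of at most $2^k$ rules qualifies.

Let $\Sigma(s)$ be the Hölder ball on $\mathbb R^D$. Its members have all partial derivatives of order less than $s$ bounded by one, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one. Define
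$$R_n(k,\eta)=\inf\ \sup_{m\in\Sigma(s)}\mathbb E\|T_{\widehat\theta}(Y)-m\|_P^2 .$$
The infimum is over all selectors $\widehat\theta$ and all families of tuning dimension at most $k$ whose members have slack $\eta$.

**Theorem 3.** *Assume M and let $s\ge2$. For an integer $k\ge1$ and $\eta\in[0,1]$, put*
$$k_\eta=\big(n\eta^{(4+d)/2}\big)^{d/(2s+d)},\qquad k_*=k+k_\eta .$$
*Then, uniformly in $n,N,k$ and $\eta$,*
$$R_n(k,\eta)\asymp n^{-4/(4+d)}\,k_*^{-2(s-2)/(4+d)}+n^{-2s/(2s+d)}. \tag{7}$$
*The upper bound is attained without unlabeled data. There is a constant $c_1>0$ such that, when $k_*\le c_1n^{d/(2s+d)}$, the lower bound holds even if $\widehat\theta$ is allowed to depend on $m$.*

Both halves of the proof use a coarse scale $\ell\in[n^{-1/(2s+d)},1]$ and the associated quantities
$$h=(n\ell^{2s-4})^{-1/(4+d)},\qquad \delta=\ell^{s-2}h^2 .$$
These satisfy $h\le n^{-1/(2s+d)}\le\ell$ and
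$$\delta^2=\frac1{nh^d}=n^{-4/(4+d)}\ell^{2d(s-2)/(4+d)},\qquad \left(\frac h\ell\right)^2=(n\ell^{2s+d})^{-2/(4+d)}. \tag{8}$$
Thus $\delta^2$ has the order of the first term in (7) when $\ell\asymp k_*^{-1/d}$.

### 5.1 The Lower Bound

We add smooth peaks of a common height to $m$ and let the noise hide their tips. The labels then rise by less than the peaks do, and (1) prevents the predictions from making up the difference. Tuning must therefore guess which peaks are present. We count the possible guesses as Maiorov and Ratsaby (1999) do for approximation by classes of finite pseudo-dimension.

*Step 1: the prior.* By M, for each integer $M\ge1$ there are disjoint balls $B(z_j,\ell)$, $j\le M$, with $\ell=cM^{-1/d}$ and $P(B(z_j,\ell/4))\gtrsim1/M$. Here $c\le1$ is a constant. Fix a smooth $\varphi$ with $0\le\varphi\le1$, equal to one on $B(0,1/4)$ and supported in $B(0,3/4)$. Let $U_1,\dots,U_M$ be independent and uniform on $[-2,2]^{D+2}$, and set
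$$m(z)=A\sum_{j=1}^M\varphi(v_j)\,U_j^T(1,v_j,|v_j|^2),\qquad v_j=\frac{z-z_j}\ell,\qquad A=a\ell^s .$$
For a small constant $a\le1$, every such $m$ lies in $\Sigma(s)$.

The second term of (7) is the classical lower bound (Stone, 1982). Under M it follows from Assouad's lemma applied to the bumps $\pm A\varphi(v_j)$ with $M\asymp n^{d/(2s+d)}$. Flipping one sign costs Kullback–Leibler divergence $O(nA^2\ell^d)=O(1)$, whatever the value of $N$.

We may therefore assume $k_*\le c_1n^{d/(2s+d)}$, since otherwise the second term dominates up to a constant. Take $M=\lceil C_0k_*\rceil$, with $C_0$ a large constant. Once $C_0$ is fixed, choose $c_1$ small enough that $\ell\ge n^{-1/(2s+d)}$. Put
$$\delta_0=a\delta=A(h/\ell)^2\le A.$$
Since $M\ge C_0k_\eta$, (8) gives $\eta A\le\delta_0/4$ for large $C_0$.

*Step 2: peaks and tips.* Draw test points $x_j$ from $P$ conditioned on $B(z_j,\ell/4)$, independently of everything else. Define
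$$\beta_j(z)=A\varphi(v_j)\left(1-\frac{|z-x_j|^2}{\ell^2}\right),\qquad \kappa_j=\big(\beta_j-(A-\delta_0)\big)_+ .$$
Then $0\le\beta_j\le A=\beta_j(x_j)$. With $u_j=(x_j-z_j)/\ell$, adding $\beta_j$ to $m$ shifts $U_j$ by
$$b_j=(1-|u_j|^2,\,2u_j,\,-1)\in[-1,1]^{D+2}.$$

The tip $\kappa_j$ is at most $\delta_0$ and vanishes outside $B(x_j,h)$. Let $e_j$ be the vector of its values at the labeled points in $B(z_j,\ell)$. By (8),
$$\mathbb E|e_j|^2\le C_1nh^d\delta_0^2\le C_1,$$
where $C_1$ does not depend on $C_0$. With probability at least $1/2$ we therefore have $\sum_j|e_j|^2\le2C_1M$. Condition on design and test points for which this holds.

*Step 3: extracting fair coins.* Let $W_j$ consist of $U_j$ and the errors at the labeled points in $B(z_j,\ell)$. These vectors are independent. Let $\pi_j$ be the density of $W_j$, and put
$$\zeta_j=(b_j,-e_j),\qquad \bar\pi_j(w)=\min\{\pi_j(w),\pi_j(w+\zeta_j)\}.$$
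Computing the uniform and Gaussian overlaps gives
$$\omega_j:=\int\bar\pi_j\ge2\,(3/4)^{D+2}\,\Phi\big(-|e_j|/(2\sigma)\big).$$
At least half of the indices have $|e_j|^2\le4C_1$. Hence $\sum_j\omega_j\ge\omega M$, for a constant $\omega>0$ that does not depend on $C_0$.

Since $\pi_j\ge\frac12\bar\pi_j+\frac12\bar\pi_j(\cdot-\zeta_j)$, we can generate $W_j=Z_j+B_j\zeta_j$ as follows, independently over $j$. With probability $\omega_j$, call $j$ *free*, draw $Z_j$ from $\bar\pi_j/\omega_j$, and let $B_j\in\{0,1\}$ be an independent fair coin. Otherwise put $B_j=0$ and draw $Z_j$ from the normalized remainder of $\pi_j$.

By Chernoff's bound, the set $F$ of free indices has $|F|\ge\omega M/2$ with probability at least $1-e^{-\omega M/8}$. Condition also on $F$, the $Z_j$ and the errors outside the balls. Only the coins remain random.

*Step 4: comparison.* Let $m^0$ and $Y^0$ be the regression function and labels obtained when all coins are zero. Then
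$$m=m^0+\sum_{j\in F}B_j\beta_j,\qquad Y_i=Y_i^0+\sum_{j\in F}B_j\min\{\beta_j(X_i),A-\delta_0\}.$$
The peaks have disjoint supports. So $0\le Y_i-Y^0_i\le A-\delta_0$ for all $i$, while $m(x_j)=m^0(x_j)+AB_j$. By (1) and $\eta A\le\delta_0/4$, every $\theta$ satisfies
$$-\frac{\delta_0}4\le T_\theta(Y)(x_j)-T_\theta(Y^0)(x_j)\le A-\frac{3\delta_0}4. \tag{9}$$

Define
$$I_j(\theta)=1\{T_\theta(Y^0)(x_j)>m^0(x_j)+\delta_0/2\}.$$
If $I_j(\theta)=1$ and $B_j=0$, then by (9) the rule overestimates $m(x_j)$ by at least $\delta_0/4$. If $I_j(\theta)=0$ and $B_j=1$, it underestimates $m(x_j)$ by at least $\delta_0/4$. Every disagreement between $I_j(\theta)$ and $B_j$ thus forces an error.

*Step 5: counting.* The vectors $I(\theta)$ do not depend on the coins. By the lemma of Sauer (1972), there are at most $(eM/k)^k$ of them. By Hoeffding's inequality, a given vector disagrees with the coins at fewer than $|F|/4$ free indices with probability at most $e^{-|F|/8}$. So, except with probability
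$$e^{-\omega M/8}+(eM/k)^ke^{-\omega M/16},$$
every $\theta$ makes at least $\omega M/8$ errors of size $\delta_0/4$. Since $M\ge C_0k$, this probability is at most $1/2$ for large $C_0$.

Removing the conditioning, $\widehat m=T_{\widehat\theta}(Y)$ satisfies
$$\mathbb E\sum_{j=1}^M\big(\widehat m(x_j)-m(x_j)\big)^2\gtrsim M\delta^2 .$$
The test points are independent of $(\widehat m,m)$, even if $\widehat\theta$ depends on $m$. The left side is therefore $\lesssim M\,\mathbb E\|\widehat m-m\|_P^2$. By (8), this proves the lower bound. $\square$

### 5.2 Nonnegative Weights Without First-Order Bias

The upper bounds start from a local average of the first $\lfloor n/2\rfloor$ labels. For $x\in\mathcal M$, write $x=\Psi(u)$ in the first chart that contains it, and write $u^{(i)}=\Psi^{-1}(X_i)$ for sample points in that chart. Put $a_l=\min(h,u_l,1-u_l)$ for $l\le d$. Divide the box $\prod_l[u_l-a_l,u_l+a_l]$ into its $2^d$ orthants about $u$. Let $\nu(x)$ be the smallest number of points $u^{(i)}$, $i\le n/2$, in an orthant.

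**Lemma 2.** *If $\nu(x)\ge1$, there is a probability vector $w^\circ$ on the points in the box with $\sum_iw_i^\circ u^{(i)}=u$ and $|w^\circ|^2\le1/\nu(x)$. Moreover,*
$$\mathbb E\int\frac{dP(x)}{1+\nu(x)}\lesssim\delta^2 .$$

*Proof.* Average the points within each orthant. No hyperplane strictly separates $u$ from these $2^d$ averages, so $u$ is a convex combination of them. This gives $w^\circ$.

Each orthant count is binomial with mean $\gtrsim n\prod_la_l$. Hence $\mathbb E(1+\nu(x))^{-1}\lesssim\min\{1,(n\prod_la_l)^{-1}\}$. In each chart, points within $1/n$ of the boundary contribute $O(1/n)$ to the integral. The remaining points contribute at most a constant times $n^{-1}(h^{-1}+2\log n)^d$. This is $\lesssim\delta^2$, because $h\le n^{-1/(2s+d)}$. $\square$

### 5.3 Bias Reduction by Tuning

We first attain (7) with $\eta=0$, using at most $2^k$ rules. The rules smooth the residuals from a tuned guess, as in parametrically guided regression (Glad, 1998). By reducing $k$ if necessary, assume $k\le n^{d/(2s+d)}$. Let $\ell=\min(1,C_2k^{-1/d})$ with $C_2$ large.

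*The weights.* By Taylor expansion of the chart, $w^\circ$ is supported where $|X_i-x|\le C_3h$, and $|\sum_iw_i^\circ(X_i-x)|\le C_3h^2$. Among probability vectors on the first $\lfloor n/2\rfloor$ points with these two properties, let $w(x)$ be the one of least Euclidean norm. If there is none, put all the weight on $X_1$. This definition does not use the charts. Lemma 2 gives
$$\mathbb E\int|w(x)|^2\,dP(x)\lesssim\delta^2 . \tag{10}$$

*The guesses.* We use the covering argument of Kolmogorov and Tikhomirov (1959). In each chart take a grid of spacing of order $\ell$, and list its points so that consecutive points are neighbors. For $g\in\Sigma(s)$, round each derivative $\partial^\alpha g$, $|\alpha|<s$, at the image of each grid point to a multiple of $\ell^{s-|\alpha|}$.

There are $(C/\ell)^{O(1)}$ possibilities at the first point of a chart. By Taylor's theorem there are $O(1)$ possibilities at each later point, given the previous one. The number of rounded records is thus at most $e^{C\ell^{-d}}$, which is at most $2^k$ when $\ell<1$. Let $\mathcal G$ contain one function for each record. When $\ell=1$, take $\mathcal G=\{0\}$.

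By Taylor's theorem again, each $m\in\Sigma(s)$ has a $g_*\in\mathcal G$ with the following property. On every ball $B(x,C_3\ell)$ with $x\in\mathcal M$, the gradient of $m-g_*$ is $O(\ell^{s-1})$ and has Lipschitz constant $O(\ell^{s-2})$.

*The rules.* For $g\in\mathcal G$, let
$$T_g(y)(x)=g(x)+\sum_iw_i(x)\big(y_i-g(X_i)\big).$$
Each $T_g$ satisfies CP. Write $T_g(Y)-m=b_g+\xi$, where $\xi(x)=\sum_iw_i(x)\epsilon_i$ does not depend on $g$, and $|b_g|\le4$. When the constraints on $w(x)$ can be met,
$$|b_{g_*}(x)|\lesssim\ell^{s-1}h^2+\ell^{s-2}h^2\lesssim\delta.$$
Otherwise $|w(x)|=1$. So (10) gives $\mathbb E\|b_{g_*}\|_P^2+\mathbb E\|\xi\|_P^2\lesssim\delta^2$.

*The selector.* Choose $\widehat g$ by least squares on the remaining $n'=\lceil n/2\rceil$ labeled points, and let $\|\cdot\|_*$ be their empirical norm. Comparison with $g_*$ gives
$$\|b_{\widehat g}+\xi\|_*^2\le\|b_{g_*}+\xi\|_*^2+\frac{2\sigma Z}{\sqrt{n'}}\,\|b_{\widehat g}-b_{g_*}\|_* .$$
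Here $Z$ is conditionally the largest absolute value of at most $2^k$ standard normal variables, so $\mathbb EZ^2\lesssim k$. It follows that $\mathbb E\|b_{\widehat g}\|_*^2\lesssim\delta^2+k/n$.

The $b_g$ are bounded and independent of the validation points. Bernstein's inequality and a union bound therefore give
$$\mathbb E\max_{g\in\mathcal G}\big(\|b_g\|_P^2-2\|b_g\|_*^2\big)\lesssim k/n.$$
Finally, $k/n\lesssim1/(n\ell^d)\le\delta^2$. The risk of $T_{\widehat g}(Y)$ is thus $O(\delta^2)$, as required.

### 5.4 Bias Reduction by Slack

It remains to attain (7) with $k_\eta$ in place of $k_*$. A single rule suffices, and this one uses the charts. If $k_\eta$ is bounded by a constant, Section 5.3 already gives the result. Otherwise let $\ell=C_4k_\eta^{-1/d}\le1$, with $C_4$ large. By (8), $(h/\ell)^2$ is then an arbitrarily small multiple of $\eta$. In particular $2h\le\ell$.

For $x=\Psi(u)$, choose a cube $U\subset[0,1]^d$ of side $\ell$ that contains the box of Lemma 2. Fit a polynomial $\widehat g$ of degree less than $s$ by least squares to the labels in $U$. Consider the event that

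- $\nu(x)\ge1$;
- $U$ contains $O(n\ell^d)$ labeled points; and
- the Gram matrix of the monomials, rescaled to $U$, has least eigenvalue $\gtrsim n\ell^d$.

By M and Bernstein's inequality, the last two conditions fail with probability $O(e^{-cn\ell^d})=O(\delta^2)$. On the event, put
$$T(y)(x)=\sum_iw_i^\circ y_i+\Big(\widehat g(u)-\sum_iw_i^\circ\,\widehat g(u^{(i)})\Big).$$
Off the event, put $T(y)(x)=y_1$. By Lemma 2, this case contributes $O(\delta^2)$ to the risk.

On the event, the second derivatives of $\widehat g$ on $U$ are linear in $y$, with coefficients $O(\ell^{-2}/(n\ell^d))$. Since $w^\circ$ has barycenter $u$, the term in parentheses has $O(n\ell^d)$ nonzero coefficients, each of size $O((h/\ell)^2/(n\ell^d))$. Their absolute sum is $O((h/\ell)^2)$, which is at most $\eta$ for large $C_4$. So $T$ has slack $\eta$. Its variance is $O(|w^\circ|^2+1/(n\ell^d))$.

The rule reproduces polynomials in $u$ of degree less than $s$. Subtracting the Taylor polynomial of $m\circ\Psi$ at $u$ therefore bounds its bias by $O(h^s+(h/\ell)^2\ell^s)=O(\delta)$. By Lemma 2, its risk is $O(\delta^2)$.

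Since $k_*\asymp\max(k,k_\eta)$, the better of the two constructions attains (7). This completes the proof of Theorem 3. $\square$

### 5.5 Consequences for Graph Methods

Selecting among polynomially many graphs and penalties gives $k=O(\log n)$. By Theorem 3, this improves on $n^{-4/(4+d)}$ by at most a power of $\log n$, for every $s$. A similar bound holds for continuous tuning of (2).

**Corollary 4.** *Assume M, let $s\ge2$, and let $K(u)\propto(1-|u|^2)_+$. For every data-dependent choice of the matrix $H$ and of $\gamma\ge0$, the estimator (2) satisfies*
$$\sup_{m\in\Sigma(s)}\mathbb E\|\widehat m-m\|_P^2\gtrsim n^{-4/(4+d)}(\log N)^{-2(s-2)/(4+d)}.$$

*Proof.* We bound the tuning dimension by counting sign patterns, as Balcan and Sharma (2021) do for learned graphs. A collection of $r$ polynomials of degree at most $t$ in $v$ variables takes at most $(Crt)^v$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Take $(H^{-1},\gamma)$ as the variables, so that $v=D(D+1)/2+1$.

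Fix $y$ and $M$ test points with thresholds. The edges of all $M$ graphs are determined by the signs of $\gamma$ and of $O((N+M)^2)$ affine functions. Given these signs, Cramer's rule expresses each prediction as a ratio of polynomials of degree $O(N)$, with positive denominator. So there are at most $(C(N+M))^{4v}$ threshold patterns. Obtaining all $2^M$ patterns forces $M=O(\log N)$. Apply Lemma 1 and Theorem 3. $\square$

For $s>2$, formula (7) also says what is needed to reach the unrestricted minimax rate $n^{-2s/(2s+d)}$. Either the slack must stay bounded away from zero, or the tuning dimension must be at least of order $n^{d/(2s+d)}$. The latter is the dimension of a series estimator that attains this rate by itself.

## 6 Conclusion

The rate found by Lafferty and Wasserman for one linear smoother is forced by the comparison principle. Changing the graph, using another convex edge penalty or adding unlabeled data cannot improve it. Tuning and negative weights can, by the amounts given in (7).

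These statements have limits. Theorem 3 is a worst-case result over a smoothness class, so it allows gains under assumptions that tie $m$ to $P$, such as those of Singh et al. (2008). Its upper bounds use knowledge of $s$. We have not determined whether the particular estimator (2) can realize the logarithmic gain that Corollary 4 permits.
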